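\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{A Counting Proof of Convergence for the Multiple Oracle Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Counting Proof for the Multiple Oracle Algorithm}
\institute{}
\maketitle

\begin{abstract}
The multiple oracle algorithm treats a continuous game by solving a finite
subgame, adding a best response for every player, and repeating. Kroupa and
Votroubek proved that it stops with an $\eps$-equilibrium when $\eps>0$, and
that its accumulation points are equilibria when $\eps=0$. We derive both
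statements from one pigeonhole argument. Each strategy set is cut into
finitely many cells of nearly interchangeable strategies, and every iteration
that misses an approximate equilibrium uses up a cell. The proof extracts no
subsequence and does not use compactness of the space of mixed strategies. It
also bounds the number of iterations.

\keywords{Continuous game \and Nash equilibrium \and Multiple oracle algorithm}
\end{abstract}

\section{Introduction}
In a continuous game, finitely many players choose points of compact Euclidean
sets and receive utilities depending continuously on all the choices. A mixed
equilibrium always exists \cite{Glicksberg52}, and one may search for it by
growing a finite subgame. This is the idea of the double oracle algorithm of
McMahan, Gordon, and Blum \cite{McMahan03} for finite two-player zero-sum
games. Adam et al.~\cite{Adam21} proved its convergence for continuous
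two-player zero-sum games. Kroupa and Votroubek \cite[Theorem~1]{KV} did so for
all continuous games, calling the method the multiple oracle algorithm.

The proof in \cite{KV} follows the plan of \cite{Adam21}, and we know of no
other proof of the full statement. It has four stages.
\begin{itemize}
\item Compactness of the space of mixed strategies gives a weakly convergent
  subsequence of the subgame equilibria.
\item The equilibrium inequalities for the limit are verified on the set of all
  generated strategies, and then on its closure.
\item A second subsequence, along which the best responses converge, takes care
  of the strategies outside that closure.
\item The limit analysis is run again to obtain termination for $\eps>0$.
\end{itemize}

Related algorithms have been analyzed more directly, and we borrow their ideas.
The closest work is by Carvalho, Lodi, and Pedroso \cite[Theorem~12]{CLP}. They
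prove that their sampled generation method for integer programming games
terminates when $\eps>0$ and the utilities are Lipschitz, because a profitable
deviation must be far from all strategies sampled so far. Our inequality
\eqref{eq:chain} is their estimate without the Lipschitz constant. Their theorem
covers neither merely continuous utilities nor accumulation points. Stein,
Parrilo, and Ozdaglar \cite{SPO} study an adaptive discretization for correlated
equilibria. From them we take finite covers by sets on which a player's utility
varies little \cite[Lemma~2.11 and Section~3.2]{SPO}, and the passage to the
limit through closed sets of approximate equilibria \cite[Corollary~2.16]{SPO}.
The principle that a method adding violated constraints cannot keep returning
to the same place goes back at least to Kelley's cutting-plane method
\cite{Kelley60}.

The contribution of this note is to show that these ideas give the whole
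theorem of \cite{KV}, with no extra hypothesis, and that the four stages can be
replaced by a single count (Lemma~\ref{lem:count}). Termination then involves
only finite sums and uniform continuity of the utility functions. The claim
about accumulation points follows from the same count and from continuity of
expected utility. The earlier proof uses this continuity as well, and we
include its short proof.

\section{Basic Notions}
We keep the notation of \cite{KV}. A \emph{continuous game}
$\calG=\langle N,(X_i)_{i\in N},(u_i)_{i\in N}\rangle$ has players
$N=\{1,\dots,n\}$, nonempty compact strategy sets $X_i\subseteq\R^{d_i}$, and
continuous utility functions $u_i$ on $\bX=X_1\times\dots\times X_n$. Replacing
each $X_i$ with a nonempty finite subset gives a \emph{finite subgame}. The
subscript $-i$ indicates that the $i$-th coordinate is omitted.

Write $M_i$ for the set of Borel probability measures on $X_i$, the
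\emph{mixed strategies} of player $i$, and put $\bM=M_1\times\dots\times M_n$.
The expected utility at $\bp\in\bM$ is
\[
U_i(\bp)=\int_{\bX}u_i\;\mathrm{d}(p_1\times\dots\times p_n).
\]
We identify $x\in X_i$ with the Dirac measure at $x$. For $\eta\ge0$, the set of
\emph{$\eta$-equilibria} is
\[
E_\eta=\{\bp\in\bM\mid U_i(x,\bp_{-i})\le U_i(\bp)+\eta
\text{ for all $i\in N$ and $x\in X_i$}\}.
\]
By Fubini's theorem, the utility of a mixed deviation is an average of the
utilities of pure ones. Hence $E_0=\bigcap_{\eta>0}E_\eta$ is the set of
\emph{(Nash) equilibria}.

\section{Convergence of Mixed Strategies}
Each $M_i$ carries the \emph{weak topology}, the coarsest one making
$p\mapsto\int f\,\mathrm{d}p$ continuous for all continuous
$f\colon X_i\to\R$, and $\bM$ carries the product topology. On a compact metric
space, weak convergence is the same as convergence in the Wasserstein distance
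\cite[Corollary~2.2.2]{Panaretos20}. Accumulation points therefore have the
same meaning here as in \cite{KV}. We need just one standard fact.

\begin{proposition}\label{prop:closed}
Every $U_i$ is continuous on $\bM$. Consequently, every $E_\eta$ is closed.
\end{proposition}
\begin{proof}
The integral of a monomial with respect to $p_1\times\dots\times p_n$ is a
product of moments of $p_1,\dots,p_n$, so it is continuous in $\bp$. By the
Weierstrass approximation theorem, $u_i$ is a uniform limit of polynomials on
$\bX$. Thus $U_i$ is a uniform limit of continuous functions on $\bM$. The set
$E_\eta$ is then defined by non-strict inequalities between continuous
functions. \qed
\end{proof}

\section{Main Results}
Algorithm~\ref{alg:mo} is the multiple oracle algorithm of \cite{KV}. The
subgame equilibrium in line~2 exists by Nash's theorem \cite{Nash51}. The best
response in line~3 exists because a continuous function is maximized over a
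compact set. Both may be chosen arbitrarily.

\begin{algorithm}[ht]
\caption{Multiple oracle algorithm \cite{KV}}
\label{alg:mo}
\textbf{Input}: A continuous game $\calG$, a tolerance $\eps\ge0$, and a
nonempty finite set $X_i^1\subseteq X_i$ for each $i\in N$
\begin{algorithmic}[1]
\FOR{$j=1,2,\dots$}
\STATE Choose an equilibrium $\bp^j$ of the subgame on $X_1^j,\dots,X_n^j$
\STATE For each $i\in N$, choose a maximizer $x_i^{j+1}$ of
  $U_i(\cdot,\bp_{-i}^j)$ over $X_i$
\STATE For each $i\in N$, put $X_i^{j+1}=X_i^j\cup\{x_i^{j+1}\}$
\STATE Stop and return $\bp^j$ if
  $U_i(x_i^{j+1},\bp_{-i}^j)\le U_i(\bp^j)+\eps$ for all $i\in N$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In a finite game the algorithm stops because it runs out of new strategies. In
a continuous game it runs out of new cells.

\begin{lemma}\label{lem:count}
For every $\eta>0$ there is an integer $K$ such that, in any run of
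Algorithm~\ref{alg:mo} on $\calG$, we have $\bp^j\notin E_\eta$ for at most $K$
indices $j$.
\end{lemma}
\begin{proof}
Since $u_i$ is uniformly continuous and $X_i$ is bounded, a fine enough grid
partitions $X_i$ into finitely many \emph{cells} such that
\begin{equation}\label{eq:cell}
u_i(x,\bz)\le u_i(y,\bz)+\eta
\quad\text{for all $x,y$ in a common cell and all $\bz\in\bX_{-i}$.}
\end{equation}
Let $K$ be the total number of cells of all players.

If the cell of $x_i^{j+1}$ contains some $y\in X_i^j$, then for every
$x\in X_i$,
\begin{equation}\label{eq:chain}
U_i(x,\bp_{-i}^j)\le U_i(x_i^{j+1},\bp_{-i}^j)
\le U_i(y,\bp_{-i}^j)+\eta\le U_i(\bp^j)+\eta.
\end{equation}
The first inequality holds because $x_i^{j+1}$ is a best response, the second is
an average of \eqref{eq:cell}, and the third holds because $\bp^j$ is an
equilibrium of a subgame in which $y$ is available.

So whenever $\bp^j\notin E_\eta$, some $x_i^{j+1}$ lies in a cell disjoint from
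$X_i^j$. This can happen only once for each cell, since $x_i^{j+1}\in X_i^k$ for
all $k>j$. \qed
\end{proof}

The convergence theorem follows at once.

\begin{theorem}[Kroupa and Votroubek \cite{KV}]\label{thm:main}
Run Algorithm~\ref{alg:mo} on any continuous game $\calG$.
\begin{enumerate}
\item For $\eps=0$, either it stops and returns an equilibrium of $\calG$, or it
  runs forever and every accumulation point of $\bp^1,\bp^2,\dots$ is an
  equilibrium of $\calG$.
\item For $\eps>0$, it stops and returns an $\eps$-equilibrium of $\calG$.
\end{enumerate}
\end{theorem}
\begin{proof}
As each $x_i^{j+1}$ is a best response, the test in line~5 says precisely that
$\bp^j\in E_\eps$. This proves both claims about the returned profile.

\emph{Item 1.} Suppose that the run is infinite. For every $\eta>0$, the set
$E_\eta$ is closed (Proposition~\ref{prop:closed}) and contains $\bp^j$ for all
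large $j$ (Lemma~\ref{lem:count}). Hence every accumulation point lies in
$\bigcap_{\eta>0}E_\eta=E_0$.

\emph{Item 2.} By Lemma~\ref{lem:count} with $\eta=\eps$, the test fails at most
$K$ times. \qed
\end{proof}

An infinite run does have an accumulation point, because probability measures
on a compact metric space form a weakly compact set
\cite[Proposition~2.2.3]{Panaretos20}. The proof above does not depend on this
fact.

The rest of the note records by-products of the count. Item~1 below is stated in
\cite[Proposition~4]{KV} under the assumption that $\bp^1,\bp^2,\dots$
converges. Item~2 is \cite[Proposition~3]{KV}. A bound like that of Item~3 is
implicit in the proof of \cite[Theorem~12]{CLP} for the sampled generation
method.

\begin{proposition}\label{prop:extra}
Algorithm~\ref{alg:mo} has the following properties.
\begin{enumerate}
\item In every infinite run, $U_i(x_i^{j+1},\bp_{-i}^j)-U_i(\bp^j)\to0$ for each
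  $i\in N$.
\item On a finite game it stops even when $\eps=0$.
\item Let $\eps,L>0$. Assume that $X_i\subseteq[0,1]^{d_i}$ and
  $|u_i(x,\bz)-u_i(y,\bz)|\le L\|x-y\|_\infty$ for all $i\in N$, $x,y\in X_i$,
  and $\bz\in\bX_{-i}$. Then the number of iterations is at most
  \[
  1+\sum_{i\in N}\lceil L/\eps\rceil^{d_i}.
  \]
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Item 1.} The difference is a maximum minus an average of the same
function, so it is nonnegative. By Lemma~\ref{lem:count}, it is eventually at
most any given $\eta>0$.

\emph{Item 2.} Singleton cells satisfy \eqref{eq:cell} with $\eta=0$, and the
count is unchanged.

\emph{Item 3.} The grid with $\lceil L/\eps\rceil$ equal intervals on each axis
satisfies \eqref{eq:cell} with $\eta=\eps$, and the algorithm stops by step
$K+1$. \qed
\end{proof}

\section{An Example}
The count loses little in the worst case, since a run may have to visit the
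cubes of a fine grid one after another.

\begin{example}[Two-player chasing game]\label{ex:chase}
Let $X_1=X_2=[0,1]^d$ and fix an integer $s\ge2$. Divide $[0,1]^d$ into $m=s^d$
equal cubes with centers $a_1,\dots,a_m$. Put $h=1/(2s)$ and
\[
\varphi_k(x)=\max\{0,\,1-\|x-a_k\|_\infty/h\},\qquad
u(x,y)=h\sum_{k=1}^{m-1}\varphi_{k+1}(x)\,\varphi_k(y).
\]
The utilities are $u_1(x,y)=u(x,y)$ and $u_2(x,y)=u(y,x)$. At any point at most
one $\varphi_k$ is nonzero, so Item~3 of Proposition~\ref{prop:extra} applies
with $L=1$.

Take $\eps=1/(3s)$ and $X_1^1=X_2^1=\{a_1\}$. Suppose that
$X_1^j=X_2^j=\{a_1,\dots,a_j\}$ with $j<m$. The function
$u(\cdot,a_j)=h\varphi_{j+1}$ vanishes on this set, so the algorithm may choose
$\bp^j=(a_j,a_j)$. Each player then has the unique best response $a_{j+1}$,
which gains $h>\eps$. By induction, some run takes at least $m=(3\eps)^{-d}$
iterations, while the upper bound is $1+2\eps^{-d}$.
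\end{example}

\section{Conclusions and Future Research}
The convergence theorem for the multiple oracle algorithm reduces to the chain
\eqref{eq:chain} and the pigeonhole principle. The resulting bound on the number
of iterations holds for all initial strategies and all choices made during the
run. By Example~\ref{ex:chase}, its order in $\eps$ is optimal for two-player
Lipschitz games of a fixed dimension. That example relies on an unfavorable
choice of subgame equilibria. It would be useful to identify classes of
continuous games in which a suitable selection rule provably visits far fewer
cells.

\end{document}
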